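\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\bmr}{\hat\beta_{\mathrm{MR}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Fingerprinting at Many Resolutions in Detection and Attribution of
Climate Change: The Exact Minimax Efficiency in Scaling Factor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fingerprinting regresses an observed climate field on noisy simulated responses
to external forcings, with an error covariance matrix that must be learned from
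a limited number of control runs. The field is first averaged to some spatial
and temporal resolution. A finer resolution keeps more signal but makes the
covariance matrix harder to learn, and Li, Chen, Yan and Zhang (2020) asked
whether an optimal resolution exists. We answer this question by finding the
asymptotic minimax risk for the scaling factors, with its exact constant, over
all estimators. The family of candidate resolutions is arbitrary and need not be
nested. The fingerprints and the covariance matrix are restricted only by a
lower bound on the signal-to-noise ratio at each resolution. The constant is
given by the area of a union of triangles, one for each resolution, and does not
depend on how the resolutions overlap. A single estimator attains it without
knowing the lower bounds. Its main step is to take the matrix square root of a
mixture of residual projections. In general no fixed resolution is optimal,
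whichever rotation invariant shrinkage is used. With one forcing whose signal is
proportional to the dimension, the best fixed dimension is half the number of
control runs and has efficiency $3/4$; for other signals the loss can be
arbitrarily large. We also give a confidence region that is valid at every
sample size and whose width is governed by the minimax variance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Statements about the human influence on climate rest on a comparison of observed
changes with the responses, or fingerprints, that climate models produce under
external forcings. In optimal fingerprinting the comparison is a linear
regression, whose coefficients are called scaling factors \citep{AT99}. The
simulated fingerprints carry the same internal variability as the observations.
The regression therefore has errors in variables (EIV), and it is fitted by
generalized total least squares (GTLS) \citep{Gl81, AS03}.

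The covariance matrix of internal variability is estimated from at most a few
hundred control runs, far fewer than the number of values in a space-time field.
Two devices are used together to cope with this. The data are averaged over
large grid-boxes and multi-year periods, and the sample covariance matrix of the
averages is shrunk. The second device, regularized fingerprinting (RF), has been
studied closely. \citet{RPT13} used the linear shrinkage of \citet{LW04}, and
\citet{LCYZ20} proposed a nonlinear shrinkage aimed at the variance of the
estimated scaling factors. \citet{LL25} found the best linear shrinkage together
with a consistent variance estimator. \citet{LL26a} extended this to polynomial
shrinkage and unknown variance inflation, and \citet{LL26b} studied a latent
factor model. \citet{QCC26} showed that under EIV even the true precision matrix
need not be the best weight. These results compare weight matrices after the
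resolution has been fixed.

Less is known about the first device. The dependence of detection on scale was
examined by \citet{ST98}, and \citet{Ha19} proposed an improved projection of
the data for generalized least squares. The analyses of \citet{LCYZ20} use 223
control runs, grid-boxes ranging from $5^\circ\times5^\circ$ to
$40^\circ\times30^\circ$, and dimensions from 176 to 572. That paper closes by
asking whether some temporal and spatial resolution is optimal when the
dimension and the number of control runs grow together. One difficulty is that
the candidates are not nested: a grid that is fine in space and coarse in time
neither contains nor is contained in one that is coarse in space and fine in
time. Another is that a complete answer has to account for every use of the
data, including procedures that combine resolutions or use none of them.

This paper makes three contributions. First, for an arbitrary family of
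resolutions, we prove a lower bound on the risk of every estimator of a scaling
factor, or of any linear combination of scaling factors
(Theorem~\ref{thm:lower}). It is explicit in the dimensions and the
signal-to-noise ratios of the resolutions. Second, we construct one estimator
that attains the bound for all signal-to-noise profiles and all linear
combinations at once (Theorem~\ref{thm:upper}), and a confidence region with
finite sample coverage (Theorem~\ref{thm:ci}). No condition is placed on the
spectrum of the covariance matrix. It follows that a non-nested family has
exactly the same limiting minimax risk as a nested family with the same
dimensions and signal-to-noise ratios. Third, for one forcing, we identify the
best fixed resolution and the efficiency lost by using it
(Corollary~\ref{cor:single}).

Several ideas are borrowed. The trade-off between dimension and estimation error
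in proportional asymptotics goes back to \citet{RMB74} and \citet{BF83}. That
tapering beats truncation in an ordered family is familiar from \citet{Pi80} and
from least squares model averaging \citep{Ha07}; see \citet{AK23} for averaging
in proportional asymptotics and \citet{CY26} for non-nested candidates. We use
exponential weights as in \citet{LB06} and combine estimating functions as in
\citet{Ha82}. The confidence region uses the rotation argument of \citet{La96}
and is related to the tests of \citet{AR49} and \citet{Kl02}. The least
favorable prior is suggested by the triangular group argument of \citet{JS61}.
To our knowledge, the minimax formula and the square root construction that
attains it are new.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} gives the
bound, the estimator and the confidence region. Section~\ref{sec:single} returns
to the choice of a single resolution, and Section~\ref{sec:disc} discusses the
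scope of the results. Proofs are in the Supplementary Materials.

\section{Fingerprinting at Many Resolutions}
\label{sec:model}

On the finest available grid, the model is
\begin{equation}
\label{eq:model}
Y=\sum_{i=1}^pX_i\beta_i+\epsilon,\qquad
\tilde X_i=X_i+\nu_i,\quad i=1,\ldots,p,
\end{equation}
where $Y\in\R^N$ is the observed field, $X=(X_1,\ldots,X_p)$ contains the
unknown nonrandom fingerprints, and $\tilde X_i$ is the mean of $n_i$ forced
runs. There are also control runs $Z_1,\ldots,Z_n$. The vectors
$\epsilon\sim\mathcal N(0,\Sigma)$, $\nu_i\sim\mathcal N(0,\Sigma/n_i)$ and
$Z_j\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma$ is an unknown
positive definite matrix. As in \citet{LCYZ20}, we take $n_i=1$, which amounts
to replacing $(\tilde X_i,X_i,\beta_i)$ by
$(\sqrt{n_i}\tilde X_i,\sqrt{n_i}X_i,\beta_i/\sqrt{n_i})$.

Put $m=n+p+1$ and collect the data in the $N\times m$ matrix
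$D=(\tilde X,Y,Z_1,\ldots,Z_n)$. With $\Gamma=I_p+\beta\beta^\top$ and
$s=(1+\beta^\top\beta)^{1/2}$, define
\[
E_\beta=\begin{pmatrix}I_p\\ \beta^\top\\ 0\end{pmatrix}\Gamma^{-1/2}
\in\R^{m\times p},\qquad
e_\beta=\frac1s\begin{pmatrix}-\beta\\ 1\\ 0\end{pmatrix}\in\R^m .
\]
The columns of $(E_\beta,e_\beta)$ are an orthonormal basis of the first $p+1$
coordinates, and
\begin{equation}
\label{eq:matrix}
D=X\Gamma^{1/2}E_\beta^\top+\Sigma^{1/2}W,
\end{equation}
where $W$ has independent standard normal entries. We write $\|\cdot\|$ for the
Euclidean or spectral norm, $\preceq$ for the positive semidefinite order, and
$y^+=\max(y,0)$.

A \emph{resolution} is a nonrandom $N_\ell\times N$ matrix $A_\ell$ of full row
rank, and $A_\ell D$ is the data at that resolution. The rows of $A_\ell$ may be
space-time averages, spherical harmonics, regional masks, or any other linear
summaries. We are given resolutions $A_1,\ldots,A_L$, with no relation assumed
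among them. Let
\[
c_\ell=\frac{N_\ell}{n},\qquad x_\ell=(1-c_\ell)^+,\qquad
\Delta_\ell=\frac1nX^\top A_\ell^\top(A_\ell\Sigma A_\ell^\top)^{-1}A_\ell X .
\]
The ratio $c_\ell$ measures what resolution $\ell$ costs, and the $p\times p$
signal-to-noise matrix $\Delta_\ell$ measures what it contains. For given
matrices $G_1,\ldots,G_L$, consider the class
\[
\mathcal P=\{(X,\Sigma):\ \Delta_\ell\succeq G_\ell,\ \ell=1,\ldots,L\}.
\]
We let $n\to\infty$ with $p$ fixed. The quantities $N$, $L$, $A_\ell$ and
$G_\ell$ may depend on $n$ in any way that satisfies the following, for some
constant $C_0$.

\begin{assumption}
\label{as:size}
$L\le n^{C_0}$, and $N_\ell\ge p$ and $0\preceq G_\ell\preceq C_0I_p$ for every
$\ell$.
\end{assumption}

\begin{assumption}
\label{as:id}
For at least one $\ell$, $c_\ell\le1-1/C_0$ and $G_\ell\succeq I_p/C_0$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:size} bounds the guaranteed signal $G_\ell$, while the actual
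signal $\Delta_\ell$ may be arbitrarily large. Assumption~\ref{as:id} says that
some resolution identifies $\beta$ at the rate $n^{-1/2}$; we need not know
which. The dimension $N$ and the eigenvalues of $\Sigma$ are unrestricted, and
no limits are required to exist.
\end{remark}

\section{Minimax Efficiency}
\label{sec:main}

\subsection{The Bound}

Let $g=(g_1,\ldots,g_L)$ be nonnegative numbers, and add the empty resolution
$\ell=0$ with $x_0=1$ and $g_0=0$. To resolution $\ell$ attach the triangle with
vertices $(0,0)$, $(1+g_\ell,0)$ and $(0,x_\ell)$. More signal makes the
triangle wider, and a higher dimension makes it lower. Define $J(g)$ to be twice
the area of the union of the triangles, minus one:
\begin{equation}
\label{eq:J}
J(g)=2\int_0^\infty\max_{0\le\ell\le L}
x_\ell\Big(1-\frac{v}{1+g_\ell}\Big)^+dv-1 .
\end{equation}
For a fixed nonzero $a\in\R^p$, the variance bound for $a^\top\beta$ is
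\begin{equation}
\label{eq:V}
V(a,\beta)=s^2\max_{\|u\|=1}\frac{(a^\top\Gamma^{1/2}u)^2}{J\{g(u)\}},
\qquad g_\ell(u)=u^\top\Gamma^{1/2}G_\ell\Gamma^{1/2}u .
\end{equation}
For one forcing this is $V(1,\beta)=(1+\beta^2)^2/J(g)$ with
$g_\ell=(1+\beta^2)G_\ell$.

Fix a nonempty bounded open set $\mathcal B\subset\R^p$. The maximum risk of an
estimator, relative to the bound, is
\[
\mathcal R_n(\hat\beta)=\sup_{\beta\in\mathcal B}\ \sup_{(X,\Sigma)\in\mathcal P}
\frac{n\,\Ex\{a^\top(\hat\beta-\beta)\}^2}{V(a,\beta)} .
\]

\begin{theorem}
\label{thm:lower}
Under Assumptions~\ref{as:size}--\ref{as:id},
\[
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \mathcal R_n(\hat\beta)\ge1,
\]
where the infimum is over all estimators based on the unaggregated data $D$.
Suppose in addition that $N\le C_0n$ and $\min_\ell N_\ell\ge n/C_0$. Then for
every $\eta>0$ there is a constant $\kappa$ such that the limit inferior is at
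least $1-\eta$ when $\mathcal P$ is further restricted by
$\kappa^{-1}I_N\preceq\Sigma\preceq\kappa I_N$ and $\|X\|^2\le\kappa n$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The second statement shows that the
bound also governs the setting of bounded spectra in which shrinkage methods are
usually analyzed.

\subsection{Estimator Construction}
\label{sec:est}

Weight matrices for different resolutions have different sizes, so we combine
resolutions in the common space $\R^m$ indexed by the runs. Let $R_\ell$ be the
orthogonal projection of $\R^m$ onto the kernel of $A_\ell D$. It is the
residual projection for a regression on the rows of $A_\ell D$. Set $R_0=I_m$,
and add a last index with $R_{L+1}=0$ and $x_{L+1}=0$. When $N_\ell\le n$, the
GTLS estimator with the sample covariance matrix at resolution $\ell$ makes
$e_\beta$ the top eigenvector of the leading $(p+1)\times(p+1)$ block of
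$R_\ell$. It thus solves $E_\beta^\top R_\ell e_\beta=0$.

We replace $R_\ell$ by a matrix $F$ that involves all resolutions. To see how
$F$ should be chosen, take $p=1$. The proofs show that the information in the
equation $E_\beta^\top Fe_\beta=0$ is, to first order, at least
\begin{equation}
\label{eq:guide}
2\Tr(F)/n-E_\beta^\top F^2E_\beta-1 .
\end{equation}
If $F$ is a linear combination of the $R_\ell$, this contains the cross terms
$E_\beta^\top R_kR_\ell E_\beta$. For non-nested resolutions these are not
determined by the signal-to-noise ratios. If instead $F^2$ is a linear
combination of the $R_\ell$, the cross terms disappear. The overlap among
resolutions then enters only through $\Tr(F)$, and the next lemma shows that the
nested arrangement is the worst.

\begin{lemma}
\label{lem:trace}
Let $R(v)$, $0\le v\le\omega$, be a measurable family of symmetric matrices with
$0\preceq R(v)\preceq I$. Then
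\[
\Tr\bigg[\Big\{\int_0^\omega2vR(v)\,dv\Big\}^{1/2}\bigg]
\ge\int_0^\omega\Tr R(v)\,dv,
\]
with equality if the $R(v)$ are projections that decrease with $v$.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. We will take $R(v)$ to be, nearly,
the projection of the resolution whose estimated triangle is highest above $v$.
This turns \eqref{eq:guide} into \eqref{eq:J}. With several forcings we do this
for each direction $u$, after removing the other directions.

Let $n\ge\max(p,3)$ and $\omega=\log n$. For an $m\times p$ matrix $E$ and a
unit vector $u\in\R^p$, put $t=Eu$ and $Q=E(I_p-uu^\top)$. For
$\ell=0,\ldots,L+1$, define
\begin{align}
R_\ell^u&=R_\ell-R_\ell Q(Q^\top R_\ell Q+\omega^{-1}I_p)^{-1}Q^\top R_\ell,
\qquad\rho_\ell=t^\top R_\ell^ut,\label{eq:Ru}\\
\pi_\ell(v)&=\frac{\exp\{\omega^3(x_\ell-v\rho_\ell)\}}
{\sum_{k=0}^{L+1}\exp\{\omega^3(x_k-v\rho_k)\}},\label{eq:pi}\\
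F_u&=\Big\{\omega^{-1}I_m+\int_0^\omega2v\sum_{\ell=0}^{L+1}\pi_\ell(v)R_\ell^u\,dv
\Big\}^{1/2},\qquad
f_u(E)=(I_m-EE^\top)F_ut .\label{eq:F}
\end{align}
Let $\mathcal U$ be an $\exp(-\sqrt\omega)$-net of the unit sphere of $\R^p$
with $q\le\{3\exp(\sqrt\omega)\}^p$ points. Let $\Phi(E)$ be the $m\times q$
matrix with columns $f_u(E)$, $u\in\mathcal U$. The estimating functions are the
entries of $\Phi(E_\beta)^\top e_\beta$.

Their slopes can be computed from the data. Write $\partial f_u[B]$ for the
derivative of $f_u$ at $E=E_\beta$ in the direction $B$. Define the $q\times p$
matrix $H$ by
\begin{equation}
\label{eq:H}
(Hz)_u=\frac1{n+1}\sum_{k=1}^{n+1}y_k^\top\,\partial f_u[y_kz^\top],
\qquad z\in\R^p,
\end{equation}
where $y_1,\ldots,y_{n+1}$ is any orthonormal basis of the orthogonal complement
of the columns of $E_\beta$. With $\Phi=\Phi(E_\beta)$, define the following
functions of $\beta$:
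\begin{gather*}
M=\Phi^\top\Phi+\omega^{-1}I_q,\qquad
\hat J=H^\top M^{-1}H,\qquad\Psi=\Phi M^{-1}H,\\
T(\beta)=s\,\Gamma^{1/2}\hat J^{-1}\Psi^\top e_\beta,\qquad
\Xi(\beta)=s^2\,\Gamma^{1/2}\hat J^{-1}\Gamma^{1/2}.
\end{gather*}
Finally, fix $\alpha\in(0,1)$ and let
\[
\mathcal C_0=\Big\{\beta:\ e_\beta^\top R_\ell e_\beta\ge
x_\ell-2\big[\{\omega^2+\log(L/\alpha)\}/n\big]^{1/2},\ \ell=1,\ldots,L\Big\}.
\]
Start from any measurably chosen $\beta^{(0)}\in\mathcal C_0$ and take two steps
$\beta^{(k+1)}=\beta^{(k)}-T(\beta^{(k)})$. The multi-resolution estimator is
$\bmr=\beta^{(2)}$. We set it to zero if it is undefined or if its norm exceeds
$n$. It does not depend on $G_1,\ldots,G_L$, $C_0$, $\mathcal B$ or $a$.

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{as:size}--\ref{as:id},
$\limsup_{n\to\infty}\mathcal R_n(\bmr)\le1$. Consequently,
\[
\lim_{n\to\infty}\ \inf_{\hat\beta}\ \mathcal R_n(\hat\beta)
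=\lim_{n\to\infty}\mathcal R_n(\bmr)=1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since the estimator does not use the
$G_\ell$, one may take $G_\ell=\Delta_\ell$ whenever the true signal-to-noise
matrices satisfy the assumptions. The theorem then bounds the risk at the true
parameter.

\begin{remark}
\label{rem:ridge}
At a favorable $\Sigma$, shrinkage may do better than the worst-case bound, and
this gain can be kept. Let $\hat\Sigma_n=n^{-1}\sum_jZ_jZ_j^\top$ and let
$\lambda>0$ be nonrandom. By block inversion, the GTLS estimator with weight
$(A_\ell\hat\Sigma_nA_\ell^\top+\lambda I)^{-1}$ solves
$E_\beta^\top F^\circ e_\beta=0$, where
$F^\circ=\{I_m+D^\top A_\ell^\top A_\ell D/(n\lambda)\}^{-1}$. For a fixed number
of pairs $(\ell,\lambda)$, append the columns
$\Phi^\circ=(I_m-EE^\top)F^\circ E$ to $\Phi$. They have the equivariance and
smoothness used in the proofs, so Theorems~\ref{thm:upper} and~\ref{thm:ci}
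still hold. If $H^\circ$ denotes the rows of $H$ for one such pair, then
$\hat J\succeq H^{\circ\top}(\Phi^{\circ\top}\Phi^\circ+\omega^{-1}I_p)^{-1}H^\circ$.
Hence, whenever $(H^\circ)^{-1}$ is bounded, $\Xi$ exceeds the sandwich
covariance matrix of that RF estimator by at most $O(1/\omega)$.
\end{remark}

\subsection{Confidence Regions}

Confidence intervals in RF are known to undercover, and they have been corrected
by bootstrap calibration or by asymptotic variance estimates
\citep{LCYZ20, LL25}. Here the data-driven weighting of the resolutions needs no
correction, because the weights are invariant under rotations that mix the
residual at the true $\beta$ with the control runs. Let $P_\beta$ be the
orthogonal projection onto the column space of $\Psi(\beta)$. Let $b_\alpha$ be
the upper $\alpha(1-1/n)$ quantile of the
$\mathrm{Beta}\{p/2,(n+1-p)/2\}$ distribution, and set
\[
\mathcal C=\{\beta\in\mathcal C_0:\ \|P_\beta e_\beta\|^2\le b_\alpha\}.
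\]

\begin{theorem}
\label{thm:ci}
(i) For every $n\ge\max(p,3)$, every family of resolutions, and every
$(\beta,X,\Sigma)$, we have $\Pr(\beta\in\mathcal C)\ge1-\alpha$.

Under Assumptions~\ref{as:size}--\ref{as:id}, the following hold uniformly over
$\beta\in\mathcal B$ and $(X,\Sigma)\in\mathcal P$.

(ii) With probability tending to one, every $\beta'\in\mathcal C$ satisfies
\[
n\{a^\top(\beta'-\bmr)\}^2\le\{\chi^2_{p,1-\alpha}+o(1)\}V(a,\beta).
\]

(iii) The interval $a^\top\bmr\pm z_{1-\alpha/2}\{a^\top\Xi(\bmr)a/n\}^{1/2}$
covers $a^\top\beta$ with probability at least $1-\alpha-o(1)$, and
$a^\top\Xi(\bmr)a\le\{1+o(1)\}V(a,\beta)$ with probability tending to one.
\end{theorem}

The proof is in Section~\ref{app:ci} of Appendix~\ref{app:upper}.

\section{Is There an Optimal Resolution?}
\label{sec:single}

Take $p=1$ and $a=1$, fix $\beta_0\in\mathcal B$, and let
$g_\ell=(1+\beta_0^2)G_\ell$. For $c_\ell<1$ put
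$\tau_\ell=(g_\ell+c_\ell)/(1-c_\ell)$. The width of triangle $\ell$ at height
$y\le x_\ell$ is $1-y+g_\ell-y\tau_\ell$. Computing the area in \eqref{eq:J} by
horizontal slices therefore gives
\begin{equation}
\label{eq:slices}
J(g)=2\int_0^\infty\max_{\ell\ge1:\,c_\ell<1}(g_\ell-y\tau_\ell)^+\,dy .
\end{equation}
Resolution $\ell$ on its own has
\[
J_\ell=2\int_0^\infty(g_\ell-y\tau_\ell)^+\,dy
=g_\ell\cdot\frac{g_\ell}{g_\ell+c_\ell}\cdot(1-c_\ell),
\]
and $J_\ell=0$ if $c_\ell\ge1$. The three factors are the signal, the loss from
noisy fingerprints \citep{Gl81}, and the loss from estimating the covariance
matrix \citep{RMB74}. Choosing one resolution amounts to moving the maximum in
\eqref{eq:slices} outside the integral.

Shrinkage cannot make up the difference. Call an estimator \emph{rotation
invariant at resolution $\ell$} if it is a function of $A_\ell D$ that is
unchanged when $A_\ell D$ is multiplied on the left by an orthogonal matrix.
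GTLS with any linear or nonlinear shrinkage of the sample eigenvalues has this
property.

\begin{corollary}
\label{cor:single}
Let $p=1$ and let Assumptions~\ref{as:size}--\ref{as:id} hold. Suppose that the
row spaces of the $A_\ell$ share a nonzero vector, such as the average over the
whole domain. Suppose also that $G_k\le G_\ell$ whenever the row space of $A_k$
lies in that of $A_\ell$. Then every estimator that is rotation invariant at a
nonrandom resolution $\ell=\ell_n$ satisfies
\[
\mathcal R_n(\hat\beta)\ge\frac{J(g)}{J_\ell+o(1)} .
\]
\end{corollary}

The proof is in Section~\ref{app:single} of Appendix~\ref{app:lower}.
Conversely, when $J_\ell$ is bounded away from zero, Theorem~\ref{thm:upper}
applied to resolution $\ell$ alone gives a rotation invariant estimator with
information $J_\ell$. The best fixed resolution near $\beta_0$, in the minimax
sense, is therefore the maximizer of $J_\ell$. By \eqref{eq:slices}, it has
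$J_\ell=J(g)$ if and only if it maximizes both $g_k$ and $g_k/\tau_k$ among the
resolutions with $c_k<1$. That is, it must contain the most signal and also
retain the largest fraction of its signal.

For example, suppose that every added dimension brings the same signal, so that
$g_\ell=\sigma c_\ell$, and that the $c_\ell\in(0,1)$ become dense in that
interval. Then $J_\ell=c_\ell(1-c_\ell)\sigma^2/(1+\sigma)$, which is largest at
$N_\ell=n/2$. With $w=y(1+\sigma)/\sigma$, the integrand in \eqref{eq:slices}
tends to $\sigma\{(1-\sqrt w)^+\}^2$. Hence
\[
\max_\ell J_\ell\to\frac{\sigma^2}{4(1+\sigma)},\qquad
J(g)\to\frac{\sigma^2}{3(1+\sigma)},
\]
and the best fixed resolution has efficiency $3/4$ at every signal strength. The
loss has no universal bound. For fixed $L$, take $g_\ell=2^\ell$ and
$c_\ell\to(4^\ell-2^\ell)/(4^\ell+1)$. Then $\tau_\ell\to4^\ell$, so that every
$J_\ell\to1$, while $J(g)\to(L+2)/3$.

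\section{Discussion}
\label{sec:disc}

When $\Sigma$ is estimated, the precision that a family of resolutions can
guarantee is given by \eqref{eq:J} and \eqref{eq:V}. Reaching it generally
requires using several resolutions together. An analyst may list polynomially
many candidate grids, nested or not, without any first order cost for searching
among them and without losing coverage. In the worst case, a resolution with
more dimensions than control runs adds nothing to first order. Any benefit from
it comes from favorable structure in $(X,\Sigma)$, which
Remark~\ref{rem:ridge} allows the estimator to use.

The results are theoretical. The tuning constants in Section~\ref{sec:est} were
chosen to keep the proofs short, and we have not studied the estimator
numerically. Both normality and the common covariance matrix of observations and
simulations are used in the rotation argument. It remains open how the bound
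changes with unknown variance inflation, as in \citet{LL26a}, or when $\Sigma$
is known to be stationary in time.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Preliminary Results}
\label{app:prelim}

Constants $c,C>0$ may change from line to line. All bounds are uniform in the
parameters and in $\ell$ and $u$. An event has \emph{high probability} if its
complement has probability $O(n^{-k})$ for every $k$; polynomially many such
events can be intersected. We write $\tO(y)$ for a quantity whose norm is at
most $n^{o(1)}y$.

Let $K$ be a constant with $\|\Gamma^{1/2}G_\ell\Gamma^{1/2}\|\le K$ for all
$\ell$ and $\beta\in\mathcal B$. By \eqref{eq:slices} and the assumptions,
$c\le J\{g(u)\}\le C$, so that $c\le V(a,\beta)\le C$. Suppose that $J'$ is
defined by \eqref{eq:J} from other values $x_\ell'\in[0,1]$ and $g_\ell'$, and
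that all $g_\ell,g_\ell'\in[0,K+1]$. Comparing horizontal slices and then
vertical slices gives
\begin{equation}
\label{eq:lip}
|J'-J|\le2\max_\ell|g'_\ell-g_\ell|+2(K+2)\max_\ell|x'_\ell-x_\ell| .
\end{equation}

We use four standard facts.
\begin{itemize}
\item[(F1)] If $\bar e$ is uniform on the unit sphere of $\R^{n+1}$, $n\ge2$,
and $h$ is 1-Lipschitz, then
$\Pr\{h(\bar e)-\Ex h(\bar e)\ge y\}\le\exp(-ny^2/4)$ \citep{Le01}.
\item[(F2)] For a $k\times k'$ standard normal matrix with $k\le k'$, all $k$
singular values lie within $\sqrt k+y$ of $\sqrt{k'}$ with probability at least
$1-2\exp(-y^2/2)$ \citep{DS01}.
\item[(F3)] If $S$ is a $k\times k$ standard Wishart matrix with $n+1\ge k$
degrees of freedom and $y\ne0$ is independent of $S$, then
$\|y\|^2/(y^\top S^{-1}y)\sim\chi^2_{n+2-k}$ \citep[Theorem~3.2.12]{Mu82}.
\item[(F4)] Let a smooth model have Fisher information $\mathcal I(\theta)$, and
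give $\theta$ the prior density $h^{-1}\cos^2\{\pi\theta/(2h)\}$ on $[-h,h]$.
Every estimator of a smooth function $\psi(\theta)$ has Bayes quadratic risk at
least $\{\Ex\psi'(\theta)\}^2/\{\Ex\mathcal I(\theta)+\pi^2/h^2\}$. This is the
van Trees inequality \citep{GL95}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $y$ be a unit eigenvector of $\int_0^\omega2vR(v)\,dv$ with eigenvalue
$\mu$, and let $h(v)=\int_0^vy^\top R(w)y\,dw$. Since $0\le h'\le1$, we have
$h(v)\le v$, and
\[
\mu=\int_0^\omega2vh'(v)\,dv\ge\int_0^\omega2h(v)h'(v)\,dv=h(\omega)^2 .
\]
Take square roots and sum over an orthonormal eigenbasis. For decreasing
projections use a common eigenbasis. Each $h'$ is then the indicator of an
interval starting at zero, and equality holds.
\end{proof}

\begin{lemma}
\label{lem:rot}
Let $D=\Theta E^\top+\Sigma^{1/2}W$, where $\Theta$ is nonrandom and
$E^\top E=I_p$. Let $e$ be a unit vector with $E^\top e=0$, and let $\bar e$ be
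uniform among such vectors and independent of $D$. If
$h(DO,O^\top E,O^\top e)=h(D,E,e)$ identically for all orthogonal $O$, then
$h(D,E,e)$ and $h(D,E,\bar e)$ have the same distribution.
\end{lemma}

\begin{proof}
Let $O$ be Haar distributed on $\{O:OE=E\}$, independently of $D$. Then $DO$ has
the distribution of $D$, we have $h(DO,E,e)=h(D,E,Oe)$, and $Oe$ is uniform.
\end{proof}

\begin{lemma}
\label{lem:proj}
Let $D=\Theta E^\top+W$ be $k\times m$, with $\Theta$, $E$ and $e$ as in
Lemma~\ref{lem:rot}. Let $R$ be the projection onto the kernel of $D$, and let
$x=(1-k/n)^+$. With high probability, uniformly in $k$ and $\Theta$,
\[
E^\top RE=x(I_p+\Theta^\top\Theta/n)^{-1}+o(1),\quad
e^\top Re=x+O(\omega/\sqrt n),\quad E^\top Re=O(\omega/\sqrt n).
\]
Moreover, $\Pr(e^\top Re<x-y)\le\exp(-ny^2/4)$ for all $y>0$ and $n\ge2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rot}, we may replace $e$ by $\bar e$. Given $D$, the vector
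$E^\top R\bar e$ has mean zero, and $\bar e^\top R\bar e$ has mean
$\Tr\{(I_m-EE^\top)R\}/(n+1)$. Since $\Tr R=(m-k)^+$ almost surely, this mean
lies in $[x,x+C/n]$. The quadratic form is 1-Lipschitz on the sphere because
$\|R-I_m/2\|\le1/2$. All statements involving $e$ now follow from (F1).

For the first statement, suppose that $k\le k_*=\lfloor n-n^{3/4}\rfloor$. The
matrices $B=DE$ and $S=D(I_m-EE^\top)D^\top$ are independent, and $S$ is
standard Wishart with $n+1$ degrees of freedom. We have
\[
E^\top RE=I_p-B^\top(S+BB^\top)^{-1}B=(I_p+B^\top S^{-1}B)^{-1}.
\]
Fix a unit vector $z$. By (F3), $z^\top B^\top S^{-1}Bz=\|Bz\|^2/\chi$ with
$\chi\sim\chi^2_{n+2-k}$. Normal and chi-squared tail bounds show that, with
high probability, $\chi=(n-k)\{1+o(1)\}$ and
$\|Bz\|^2=\|\Theta z\|^2+k+O(\omega\|\Theta z\|+\omega\sqrt n)$. Therefore
\[
z^\top(I_p+B^\top S^{-1}B)z=\{1+o(1)\}\,x^{-1}z^\top(I_p+\Theta^\top\Theta/n)z .
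\]
This relation is homogeneous in $z$. Apply it to
$z=(I_p+\Theta^\top\Theta/n)^{-1/2}w$, where $w$ runs over the coordinate
vectors and their pairwise sums. By polarization it then holds for all $z$ at
once, and inversion gives the claim. If $k>k_*$, then $x=o(1)$ and $R\preceq
R_*$, where $R_*$ is formed from the first $k_*$ rows. The case just proved
gives $E^\top R_*E=o(1)$.
\end{proof}

Multiplying $A_\ell D$ on the left by $(A_\ell\Sigma A_\ell^\top)^{-1/2}$ does
not change its kernel. By \eqref{eq:matrix}, Lemma~\ref{lem:proj} thus applies
to $R_\ell$, with $x=x_\ell$ and
$\Theta^\top\Theta/n=\Gamma^{1/2}\Delta_\ell\Gamma^{1/2}$.

\section{Justification of the Multi-Resolution Estimator}
\label{app:upper}

In this appendix $\beta$ is the true value. Quantities without an argument are
evaluated at $\beta$, and $E=E_\beta$ and $e=e_\beta$ unless stated otherwise.
Replacing $(D,E)$ by $(DO,O^\top E)$ replaces $R_\ell$ by $O^\top R_\ell O$, and
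$\Phi$ and $\Psi$ by $O^\top\Phi$ and $O^\top\Psi$. It leaves $H$, $M$ and
$\hat J$ unchanged. Lemma~\ref{lem:rot} therefore applies jointly to all the
statistics below.

\subsection{Smoothness}

\begin{lemma}
\label{lem:smooth}
For all data and all $E$ with $\|E\|\le1$, the map $f_u$ and its first two
derivatives have norm $O(\omega^C)$. If $F_u$ is regarded as a function of the
numbers $\rho_\ell$ with the matrices $R_\ell^u$ held fixed, then
$\sum_\ell\|\partial F_u/\partial\rho_\ell\|=O(\omega^C)$. On bounded sets of
$\beta$, the matrices $\Phi$, $H$, $M^{-1}$ and $\hat J$ have norms and
Lipschitz constants $\tO(1)$.
\end{lemma}

\begin{proof}
The inverse in \eqref{eq:Ru} has norm at most $\omega$. By the product rule, the
first two derivatives of $R_\ell^u$, of $\rho_\ell$, and of the exponents in
\eqref{eq:pi} are $O(\omega^C)$. The first two derivatives of $\pi_\ell(v)$ are
then at most $O(\omega^C)\pi_\ell(v)$, so summing over $\ell$ brings no factor
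$L$. Hence $F_u^2$ and its first two derivatives are $O(\omega^C)$. Also,
\[
\frac{\partial}{\partial\rho_\ell}\sum_k\pi_k(v)R_k^u
=-\omega^3v\,\pi_\ell(v)\Big\{R_\ell^u-\sum_k\pi_k(v)R_k^u\Big\},
\]
and $0\preceq R_k^u\preceq I_m$, so these norms sum to at most $\omega^4$.
Differentiating
$B^{1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}\{I-\lambda(B+\lambda I)^{-1}\}\,d\lambda$
shows that the $j$th derivative of the square root on $\{B\succeq\omega^{-1}I\}$
is $O(\omega^{j-1/2})$ in spectral norm, in any dimension. This proves the first
two claims.

The sum in \eqref{eq:H} is the trace of the linear map
$y\mapsto(I_m-EE^\top)\partial f_u[yz^\top]$ on $\R^m$. Each entry of $H$
therefore has size and Lipschitz constant $O(\omega^C)$. The last claim follows
because $q=n^{o(1)}$ and $\|M^{-1}\|\le\omega$.
\end{proof}

\subsection{Information in the Estimating Functions}

\begin{lemma}
\label{lem:info}
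With high probability, $z^\top\hat Jz\ge J\{g(z)\}-o(1)$ for all unit vectors
$z$. On this event, $\hat J\succeq cI_p$ and
$a^\top\Xi a\le\{1+o(1)\}V(a,\beta)$.
\end{lemma}

\begin{proof}
Given $z$, choose $u\in\mathcal U$ with $\|z-u\|\le\exp(-\sqrt\omega)$. Write
$F=F_u$ and $P=I_m-EE^\top$.

\emph{Step 1: the residuals.} Let $S_\ell=I_p+\Gamma^{1/2}G_\ell\Gamma^{1/2}$
and $S_0=I_p$. By Lemma~\ref{lem:proj} and $\Delta_\ell\succeq G_\ell$, with high
probability $E^\top R_\ell E\preceq x_\ell S_\ell^{-1}+o(1)I_p$ for
$0\le\ell\le L$. Definition \eqref{eq:Ru} gives
\[
\rho_\ell=\min_{w\in\R^p}\big\{(t+Qw)^\top R_\ell(t+Qw)+\|w\|^2/\omega\big\}.
\]
The vector $w=S_\ell u/(u^\top S_\ell u)-u$ is bounded and orthogonal to $u$,
and $t+Qw=ES_\ell u/(u^\top S_\ell u)$. Substituting it yields
\begin{equation}
\label{eq:rho}
\rho_\ell\le\frac{x_\ell}{1+g_\ell(u)}+o(1),\qquad0\le\ell\le L .
\end{equation}

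\emph{Step 2: the slope.} Let $y$ be a unit vector with $E^\top y=0$, and move
$E$ in the direction $yu^\top$. Then $Q$ and all $R_\ell^u$ stay fixed. The
derivatives of $t$, $P$ and $\rho_\ell$ are $y$, $-yt^\top-ty^\top$ and
$2y^\top R_\ell^ut$. Thus
\[
y^\top\partial f_u[yu^\top]=y^\top Fy-t^\top Ft
+2\sum_\ell(t^\top R_\ell^uy)\,y^\top\frac{\partial F}{\partial\rho_\ell}t .
\]
Sum over the basis in \eqref{eq:H}. The last term sums to
$2\sum_\ell t^\top R_\ell^uP(\partial F/\partial\rho_\ell)t$, which is
$O(\omega^C)$ by Lemma~\ref{lem:smooth}. Also $\Tr(PF)=\Tr F+O(\omega)$, and
$\{H(z-u)\}_u=O\{\omega^C\exp(-\sqrt\omega)\}=o(1)$. Hence
\[
(Hz)_u=\frac{\Tr F}{n+1}-t^\top Ft+o(1).
\]
For every $w\in\R^q$ we have $z^\top\hat Jz\ge2w^\top Hz-w^\top Mw$. Take $w$ to
be the coordinate vector for $u$, and use
$\|f_u\|^2\le t^\top F^2t-(t^\top Ft)^2$ and $(t^\top Ft-1)^2\ge0$. This gives
\begin{equation}
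\label{eq:info}
z^\top\hat Jz\ge\frac{2\Tr F}{n+1}-t^\top F^2t-1-o(1).
\end{equation}

\emph{Step 3: the area.} We have $0\preceq R_\ell^u\preceq R_\ell$, and the
difference has rank at most $p$. It follows that $\Tr R_\ell^u\ge(n+1)x_\ell$
for every $\ell$. Apply Lemma~\ref{lem:trace} to
$R(v)=\sum_\ell\pi_\ell(v)R_\ell^u$, and note that
$t^\top F^2t=\omega^{-1}+\int_0^\omega2v\sum_\ell\pi_\ell(v)\rho_\ell\,dv$. Then
\begin{align*}
\frac{2\Tr F}{n+1}-t^\top F^2t
&\ge2\int_0^\omega\sum_\ell\pi_\ell(v)(x_\ell-v\rho_\ell)\,dv-\frac1\omega\\
&\ge2\int_0^\omega\max_{0\le\ell\le L+1}(x_\ell-v\rho_\ell)\,dv
-\frac{2\log(L+2)}{\omega^2}-\frac1\omega .
\end{align*}
The second line holds because $\pi(v)$ maximizes the average of
$x_\ell-v\rho_\ell$ plus $\omega^{-3}$ times the entropy, and the entropy is at
most $\log(L+2)=O(\omega)$. The maximum is nonnegative, because of the index
$L+1$, so we may restrict the integral to $[0,1+K]$. By \eqref{eq:rho}, the
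right side is then at least $1+J\{g(u)\}-o(1)$. With \eqref{eq:info} and
\eqref{eq:lip}, this proves the first claim. The others follow from $J\ge c$ and
$a^\top\Xi a=s^2\max_{\|z\|=1}(a^\top\Gamma^{1/2}z)^2/(z^\top\hat Jz)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}
\label{lem:expand}
With high probability, $\beta\in\mathcal C_0$, every $\beta'\in\mathcal C_0$
satisfies $\beta'-\beta=\tO(n^{-1/4})$, and $T(\beta)=\tO(n^{-1/2})$. Moreover,
with high probability, uniformly over $\|d\|\le n^{-1/5}$,
\begin{equation}
\label{eq:expand}
T(\beta+d)=T(\beta)+d+\tO(\|d\|^2+n^{-1}),\qquad
\Xi(\beta+d)=\Xi(\beta)+\tO(\|d\|).
\end{equation}
\end{lemma}

\begin{proof}
The last statement of Lemma~\ref{lem:proj} and a union bound give
\begin{equation}
\label{eq:C0}
\Pr(\beta\notin\mathcal C_0)\le\alpha\exp(-\omega^2)\le\alpha/n .
\end{equation}
Take the resolution $\ell$ of Assumption~\ref{as:id}. By Lemma~\ref{lem:proj},
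$E^\top R_\ell E\preceq(x_\ell-c)I_p$ with high probability. Every $e_{\beta'}$
lies in the span of $(E,e)$, so the same lemma gives, for all $\beta'$,
\[
e_{\beta'}^\top R_\ell e_{\beta'}\le
x_\ell-c\|E^\top e_{\beta'}\|^2+O(\omega/\sqrt n).
\]
For $\beta'\in\mathcal C_0$ it follows that
$\|E^\top e_{\beta'}\|^2=O(\omega/\sqrt n)$. Since
$E^\top e_{\beta'}=\Gamma^{-1/2}(\beta-\beta')/(1+\|\beta'\|^2)^{1/2}$ and
$\beta$ is bounded, $\beta'-\beta=\tO(n^{-1/4})$.

Next put $z=\Gamma^{-1/2}d/s$. From the definitions of $E_\beta$ and $e_\beta$,
\[
E_{\beta+d}=E+ez^\top+E\Omega+O(\|d\|^2),\qquad
e_{\beta+d}=e-Ez+O(\|d\|^2),
\]
for a $p\times p$ matrix $\Omega=O(\|d\|)$. By Lemma~\ref{lem:smooth} and
$f_u^\top E=0$,
\[
f_u(E_{\beta+d})^\top e_{\beta+d}
=e^\top f_u+e^\top\partial f_u[ez^\top]+e^\top\partial f_u[E\Omega]
+\tO(\|d\|^2).
\]
The second and third terms are linear in $z$ and $\Omega$, so it suffices to
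control them at finitely many basis elements. Replace $e$ by $\bar e$, using
Lemma~\ref{lem:rot}. Given $D$, the three terms are linear or quadratic forms in
$\bar e$ with Lipschitz constants $O(\omega^C)$. Their means are $0$, $(Hz)_u$
and $0$. By (F1), with high probability, $\Phi^\top e=\tO(n^{-1/2})$ and,
uniformly in $d$,
\[
\Phi(E_{\beta+d})^\top e_{\beta+d}
=\Phi^\top e+Hz+\tO(\|d\|^2+\|d\|n^{-1/2}).
\]
Let $B(\beta)=s\Gamma^{1/2}\hat J^{-1}H^\top M^{-1}$, so that
$T(\beta)=B(\beta)\Phi^\top e$. By Lemmas~\ref{lem:smooth} and~\ref{lem:info},
$\hat J(\beta+d)\succeq cI_p$ for $\|d\|\le n^{-1/5}$. On that set, $B$ and
$\Xi$ have norms and Lipschitz constants $\tO(1)$. Multiply the last display by
$B(\beta+d)$ and use $B(\beta)Hz=d$ to finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:expand}, with high probability the first step gives
$\beta^{(1)}-\beta=\tO(n^{-1/2})$, and the second gives
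\begin{equation}
\label{eq:linear}
\bmr-\beta=-T(\beta)+\tO(n^{-1}).
\end{equation}
We have $a^\top T(\beta)=w^\top e$, where $w=s\Psi\hat J^{-1}\Gamma^{1/2}a$ is
orthogonal to $E$. Since $\Phi^\top\Phi\preceq M$, we have
$\Psi^\top\Psi\preceq\hat J$, and so
\begin{equation}
\label{eq:w}
\|w\|^2\le a^\top\Xi a .
\end{equation}
Let $\mathcal E$ be the event in Lemma~\ref{lem:info}, which depends only on
$\hat J$. By Lemma~\ref{lem:rot},
\[
n\,\Ex\{(w^\top e)^2\mathbf 1_{\mathcal E}\}
=n\,\Ex\{(w^\top\bar e)^2\mathbf 1_{\mathcal E}\}
=\frac n{n+1}\Ex(\|w\|^2\mathbf 1_{\mathcal E})\le\{1+o(1)\}V(a,\beta).
\]
Since $\|\bmr\|\le n$, the event on which $\mathcal E$ or \eqref{eq:linear}
fails contributes $o(1)$ to the normalized risk. Thus
$\limsup\mathcal R_n(\bmr)\le1$. The remaining claim follows from
Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}
\label{app:ci}

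\begin{proof}
(i) The column space of $\Psi$ is orthogonal to $E$ and has dimension at most
$p$. By Lemma~\ref{lem:rot}, $\|P_\beta e\|^2$ has the distribution of
$\|P_\beta\bar e\|^2$. Given $D$, the latter is stochastically no larger than a
$\mathrm{Beta}\{p/2,(n+1-p)/2\}$ variable. Combine this with \eqref{eq:C0},
which does not use the assumptions.

(ii) Work on the events of Lemmas~\ref{lem:info} and~\ref{lem:expand}, and let
$\beta'\in\mathcal C$. Inequality \eqref{eq:w} is algebraic and also holds at
$\beta'$, where $w$ lies in the range of $P_{\beta'}$. Hence, for every $a$,
\[
\{a^\top T(\beta')\}^2\le b_\alpha\,a^\top\Xi(\beta')a .
\]
Since $nb_\alpha\to\chi^2_{p,1-\alpha}$, this gives $T(\beta')=O(n^{-1/2})$. As
$\beta'-\beta=\tO(n^{-1/4})$, expansion \eqref{eq:expand} first gives
$\beta'-\beta=\tO(n^{-1/2})$. A second use of it, with \eqref{eq:linear}, gives
$T(\beta')=\beta'-\bmr+\tO(n^{-1})$. Finally,
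$a^\top\Xi(\beta')a\le\{1+o(1)\}V(a,\beta)$ by \eqref{eq:expand} and
Lemma~\ref{lem:info}.

(iii) Since $\hat J=\tO(1)$, we have $a^\top\Xi a\ge n^{-o(1)}$. With high
probability, the remainder in \eqref{eq:linear} is therefore negligible relative
to $(a^\top\Xi a/n)^{1/2}$, and $a^\top\Xi(\bmr)a=\{1+o(1)\}a^\top\Xi a$. Given
$D$, the variable $w^\top\bar e$ is distributed as $\|w\|$ times one coordinate
of a uniform unit vector in $\R^{n+1}$. That coordinate, multiplied by
$\sqrt n$, is asymptotically standard normal. Both claims now follow from
Lemma~\ref{lem:rot}, \eqref{eq:w} and Lemma~\ref{lem:info}.
\end{proof}

\section{Justification of the Lower Bound}
\label{app:lower}

Fix $\beta_0\in\mathcal B$ and $\eta>0$, and let $u$ be a unit vector that may
depend on $n$. In this appendix $s$, $\Gamma$, $E$, $e$, $t=Eu$,
$g_\ell=g_\ell(u)$ and $J=J(g)$ refer to $\beta_0$. Using only
Assumption~\ref{as:size}, we prove that for a constant $C_\eta$, uniformly over
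estimators,
\begin{equation}
\label{eq:local}
\sup_{\|\beta-\beta_0\|\le C_\eta/\sqrt n}\ \sup_{(X,\Sigma)\in\mathcal P}
n\,\Ex\{a^\top(\hat\beta-\beta)\}^2
\ge\frac{s^2(a^\top\Gamma^{1/2}u)^2}{J+\eta}-o(1).
\end{equation}
We first construct a prior on a nested sequence of coordinate blocks under which
the Fisher information is at most about $nJ$. We then choose the scales of the
blocks so that every given resolution nearly contains a leading set of blocks of
almost its own dimension.

\subsection{A Least Favorable Profile}

We use constants $\gamma\in(0,1)$, an integer $r\ge2$, and $\delta\in(0,1)$, to
be chosen in that order. Put $d=\lfloor n/r\rfloor$, and for $0\le j\le r-1$ put
$k_j=p+jd$ and $y_j=1-j/r$. Assign to resolution $\ell$ the level
\[
j(\ell)=\min\{r-1,(\lfloor rc_\ell\rfloor-1)^+\}.
\]
For large $n$ we have $k_{j(\ell)}\le N_\ell$, and
$k_{j(\ell)}\le N_\ell-n/(2r)$ if $j(\ell)\ge1$. Let $x_\ell'=y_{j(\ell)}$ and
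$g_\ell'=g_\ell+\gamma$ for $\ell\ge1$, and let $J'$ be the resulting value of
\eqref{eq:J}. Since $|x_\ell'-x_\ell|\le2/r$, inequality \eqref{eq:lip} gives
\begin{equation}
\label{eq:Jprime}
J'\le J+2\gamma+4(K+2)/r .
\end{equation}

Let $\phi$ be the greatest convex function on $[0,1]$ that lies on or below the
points $(0,0)$, $(1,1)$ and $(x'_\ell,x'_\ell/(1+g'_\ell))$, $1\le\ell\le L$.
Then $y/(K+2)\le\phi(y)\le y$, and $\phi$ is strictly increasing. Set
$\phi_j=\phi(y_j)$ and $b_j=y_j/\phi_j$. By convexity and the definition of
$\phi$,
\begin{equation}
\label{eq:b}
1\le b_0\le\cdots\le b_{r-1}\le K+2,\qquad b_{j(\ell)}\ge1+g_\ell+\gamma .
\end{equation}
We claim that
\begin{equation}
\label{eq:area}
b_0-1+\sum_{j=1}^{r-1}\frac{(b_j-b_{j-1})^2}{1/\phi_j-1/\phi_{j-1}}\le J' .
\end{equation}
Let $\mathcal T_j=\{(v,y):v\ge0,\ 0\le y\le y_j-v\phi_j\}$, a triangle with base
$b_j$ and height $y_j$. The point $(y_j,\phi_j)$ is a convex combination of the
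points that define $\phi$, so $\mathcal T_j$ lies in the union that defines
$J'$. The hypotenuses of $\mathcal T_{j-1}$ and $\mathcal T_j$ meet at
$v=(y_{j-1}-y_j)/(\phi_{j-1}-\phi_j)$, which is nondecreasing in $j$ by
convexity. Hence $\mathcal T_j\setminus\mathcal T_{j-1}$ is disjoint from all
earlier triangles. It is itself a triangle, with base $b_j-b_{j-1}$ and height
$(b_j-b_{j-1})/(1/\phi_j-1/\phi_{j-1})$. Adding these areas to the area $b_0/2$
of $\mathcal T_0$ proves \eqref{eq:area}.

\subsection{The Prior and Its Fisher Information}

Let $j_*=\max_\ell j(\ell)$. Split the $N$ rows into block $0$ of size $p$,
blocks $1,\ldots,j_*$ of size $d$, and a possibly empty block $j_*+1$.
Subscripts $j$, $<j$ and $\le j$ select blocks of rows, or leading principal
submatrices of $N\times N$ matrices. Define an $N\times p$ matrix $\Theta$ by
\[
\Theta_0=\sqrt n\,\{(b_0-1)uu^\top+K_1(I_p-uu^\top)\}^{1/2},\qquad
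\Theta_j=\xi_ju^\top\quad(1\le j\le j_*),\qquad\Theta_{j_*+1}=0 .
\]
Here $K_1=K+1+2K^2/\gamma$, and the $\xi_j\sim\mathcal N(0,\sigma_jI_d)$ are
independent, with $\sigma_j=r(b_j-b_{j-1})$. By the law of large numbers,
\begin{equation}
\label{eq:gram}
\Theta_{\le j}^\top\Theta_{\le j}/n=(b_j-1)uu^\top+K_1(I_p-uu^\top)+o_P(1),
\qquad0\le j\le j_* .
\end{equation}
By \eqref{eq:b} and the choice of $K_1$, a Schur complement calculation gives
\begin{equation}
\label{eq:floor}
(b_{j(\ell)}-1)uu^\top+K_1(I_p-uu^\top)\succeq
\Gamma^{1/2}G_\ell\Gamma^{1/2}+(\gamma/2)I_p .
\end{equation}

For real $\theta$ put $t_\theta=t\cos\theta+e\sin\theta$,
$e_\theta=e\cos\theta-t\sin\theta$ and $E_\theta=E+(t_\theta-t)u^\top$. Let
$D^0=\Theta E_\theta^\top+W$. Define $D^1$ to agree with $D^0$ in blocks $0$ and
$j_*+1$, and
\[
D^1_j=D^0_j+\lambda_jn^{-1/2}U_jD^1_{<j},\qquad
\lambda_j=2r\delta^{-1/2}\Big(1+3\sum_{1\le i<j}\lambda_i\Big),\qquad1\le j\le j_* .
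\]
The $U_j$ are $d\times k_{j-1}$ standard normal matrices, independent of each
other and of $(\Theta,W)$. They will be part of the unknown covariance matrix.
We have $D^1=\Lambda D^0$, where $\Lambda$ is block lower triangular with
identity diagonal blocks and depends only on the $U_j$. By (F2), with
probability tending to one all $\|U_j\|\le3\sqrt n$. On that event
$\|\Lambda_{<j}^{-1}\|\le1+3\sum_{i<j}\lambda_i$, and $\|\Lambda\|$ and
$\|\Lambda^{-1}\|$ are bounded by constants.

Let $\mathcal I(\theta)$ be the Fisher information in $D^1$ after the $\xi_j$
and $U_j$ are integrated out. It is the sum over blocks of the expected
conditional information given the earlier blocks. Block $0$ contributes
$\|\Theta_0u\|^2=n(b_0-1)$, and block $j_*+1$ contributes nothing. For
$1\le j\le j_*$, the rows of $D_j^1$ given $D^1_{<j}$ are independent
$\mathcal N(0,B_j)$, where
\[
B_j=\Omega_j+\sigma_jt_\theta t_\theta^\top,\qquad
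\Omega_j=I_m+\lambda_j^2(D^1_{<j})^\top D^1_{<j}/n .
\]
The derivative of $B_j$ in $\theta$ is
$\sigma_j(e_\theta t_\theta^\top+t_\theta e_\theta^\top)$. The information in
one row is therefore
\begin{equation}
\label{eq:row}
\sigma_j^2\big\{(e_\theta^\top B_j^{-1}e_\theta)(t_\theta^\top B_j^{-1}t_\theta)
+(e_\theta^\top B_j^{-1}t_\theta)^2\big\},
\end{equation}
which never exceeds $2\sigma_j^2$.

Let $R$ be the projection onto the common kernel of $D^0_{<j}$ and $D^1_{<j}$.
We have $D^0_{<j}(D^0_{<j})^\top\succeq
W_{<j}(I_m-E_\theta E_\theta^\top)W_{<j}^\top$ and $k_{j-1}\le p+(1-2/r)n$. By
(F2), all singular values of $D^0_{<j}$ exceed $\sqrt n/(2r)$ with probability
tending to one. The choice of $\lambda_j$ then gives
\[
R\preceq\Omega_j^{-1}\preceq R+\delta I_m .
\]
Apply Lemma~\ref{lem:proj} conditionally on $\Theta$, and use \eqref{eq:gram}.
Uniformly in $\theta$,
\[
t_\theta^\top Rt_\theta=\phi_{j-1}+o_P(1),\qquad
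e_\theta^\top Re_\theta=y_{j-1}+o_P(1),\qquad
e_\theta^\top Rt_\theta=o_P(1).
\]
Insert these in \eqref{eq:row} through the Sherman--Morrison formula. Since
\eqref{eq:row} is bounded, the contribution of block $j$ to
$\mathcal I(\theta)/n$ is at most $C_r\delta+o(1)$ plus
\[
\frac{\sigma_j^2y_{j-1}\phi_{j-1}}{r(1+\sigma_j\phi_{j-1})}
=\frac{(b_j-b_{j-1})^2y_{j-1}^2}{b_{j-1}/r+y_{j-1}(b_j-b_{j-1})}
\le\frac{(b_j-b_{j-1})^2}{1/\phi_j-1/\phi_{j-1}}+\frac{b_j-b_{j-1}}r .
\]
Here $C_r$ depends only on $r$ and $K$. The inequality holds because
$y_{j-1}^2=y_{j-1}y_j+y_{j-1}/r$ and the middle denominator equals
$y_{j-1}y_j(1/\phi_j-1/\phi_{j-1})$. Summing over $j$ and using \eqref{eq:area}
gives $\mathcal I(\theta)/n\le J'+(K+1)/r+rC_r\delta+o(1)$. By
\eqref{eq:Jprime}, we can fix $\gamma$, $r$ and $\delta$ so that, for large $n$,
\begin{equation}
\label{eq:fisher}
\sup_\theta\mathcal I(\theta)\le n(J+\eta/2).
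\end{equation}

\subsection{Embedding the Prior in the Given Family}

Both $\Delta_\ell$ and $N_\ell$ depend only on the row space of $A_\ell$, so we
may assume that $A_\ell$ has orthonormal rows. Fix an orthogonal $N\times N$
matrix $O$ and a number $\mu\ge1$ such that, for every $\ell$, the first
$k_{j(\ell)}$ columns of $A_\ell O$ have smallest singular value at least
$1/\mu$. Since $k_{j(\ell)}\le N_\ell$, almost every $O$ works for some $\mu$.

If $N\le C_0n$ and $\min_\ell N_\ell\ge n/C_0$, then $\mu$ can be taken
independent of $n$. Indeed, the first $k=k_{j(\ell)}$ columns of a Haar matrix
are distributed as $B(B^\top B)^{-1/2}$, with $B$ an $N\times k$ standard normal
matrix. The singular value in question is at least the smallest singular value
of $A_\ell B$ divided by $\|B\|$. Since $\sqrt{N_\ell}-\sqrt k\ge c\sqrt n$,
(F2) bounds this ratio below by a positive constant, except with exponentially
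small probability. A union bound over $\ell$ completes the choice.

Let $\Pi$ be the diagonal matrix equal to $\zeta^jI$ on block $j$, where
$0<\zeta\le1$, and set
\[
D=O\Pi D^1=O\Pi\Lambda\Theta E_\theta^\top+O\Pi\Lambda W .
\]
As $O\Pi$ is nonrandom and invertible, $D$ also satisfies \eqref{eq:fisher}. For
small $\theta$ there is a smooth curve $\beta_\theta$ with
$e_{\beta_\theta}=e_\theta$, and its derivative at zero is $s\Gamma^{1/2}u$. We
have $E_\theta=E_{\beta_\theta}O_\theta$ for an orthogonal matrix
$O_\theta=I_p+O(|\theta|)$. Given the $\xi_j$ and $U_j$, the matrix $D$ thus
follows model \eqref{eq:matrix} with
\[
\beta=\beta_\theta,\qquad
X=O\Pi\Lambda\Theta O_\theta^\top(I_p+\beta_\theta\beta_\theta^\top)^{-1/2},
\qquad\Sigma=O\Pi\Lambda\Lambda^\top\Pi O^\top .
\]

We check that $(X,\Sigma)\in\mathcal P$. Work on an event, depending only on the
$\xi_j$ and $U_j$ and of probability tending to one, on which all
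$\|U_j\|\le3\sqrt n$ and the errors in \eqref{eq:gram} are $o(1)$. There
$\|\Theta\|^2=O(n)$. Let $P_\ell$ be the projection onto the row space of
$A_\ell O\Pi\Lambda$. Then
\[
\Gamma^{1/2}\Delta_\ell\Gamma^{1/2}=\Theta^\top P_\ell\Theta/n+O(|\theta|).
\]
Write $j=j(\ell)$ and $k=k_j$. Multiplying $A_\ell O$ by the pseudoinverse of
its first $k$ columns shows that its row space contains the rows of a matrix
$(I_k,B)$ with $\|B\|\le\mu$. The range of $P_\ell$ therefore contains the rows
of
\[
\Lambda_{\le j}^{-1}\Pi_{\le j}^{-1}(I_k,B)\Pi\Lambda=(I_k,0)+B',\qquad
\|B'\|\le\mu\zeta\|\Lambda^{-1}\|\|\Lambda\| .
\]
For small $\|B'\|$, the projection onto the span of these rows is within
$O(\|B'\|)$ of the projection onto the first $k$ coordinates. Take $\zeta=c/\mu$
with a sufficiently small constant $c$. Then
$\Theta^\top P_\ell\Theta/n\succeq\Theta_{\le j}^\top\Theta_{\le j}/n-(\gamma/4)I_p$.
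By \eqref{eq:gram} and \eqref{eq:floor}, for large $n$ we obtain
$\Delta_\ell\succeq G_\ell$ for every $\ell$ and every $\theta=O(n^{-1/2})$.
When $\mu$ is bounded, so are $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|X\|^2/n$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Give $\theta$ the prior in (F4), with $h$ defined by $\pi^2/h^2=n\eta/2$,
independently of the $\xi_j$ and $U_j$. By \eqref{eq:fisher}, $n$ times the
Bayes risk of any estimator of $a^\top\beta_\theta$ is at least the right side
of \eqref{eq:local}. Projecting $a^\top\hat\beta$ onto the interval
$\{a^\top\beta_\theta:|\theta|\le h\}$ does not increase its loss, and makes the
loss $O(1/n)$. The event $(X,\Sigma)\notin\mathcal P$ has prior probability
$o(1)$, so it contributes $o(1/n)$ to the Bayes risk of the projected estimator.
This proves \eqref{eq:local}. When $\mu$ is bounded, the same argument applies
to the restricted class, with $\kappa$ depending on $\eta$ but not on $n$.

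Now let $u$ attain the maximum in \eqref{eq:V} at $\beta_0$. By \eqref{eq:lip}
and $J\ge c$, we have $V(a,\beta)/V(a,\beta_0)\to1$ uniformly over the
neighborhood in \eqref{eq:local}, which eventually lies in $\mathcal B$. Hence
$\inf_{\hat\beta}\mathcal R_n(\hat\beta)\ge J/(J+\eta)-o(1)$. Since $J\ge c$ and
$\eta$ is arbitrary, both statements follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:single}}
\label{app:single}

\begin{proof}
Write the common vector as $A_\ell^\top w$. Take any $(X,\Sigma)$ with
$\Delta_\ell\ge G_\ell$. The risk of the estimator depends on it only through
$X'=A_\ell X$ and $\Sigma'=A_\ell\Sigma A_\ell^\top$, and is unchanged when this
pair is rotated. Rotate it so that $(\Sigma')^{-1}X'$ is a multiple of $w$, and
take any $(X,\Sigma)$ that induces the rotated pair. Now
$(w^\top X')^2/(nw^\top\Sigma'w)=\Delta_\ell$. Every resolution contains this
linear summary, so $\Delta_k\ge\Delta_\ell$ for all $k$. In particular,
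$\Delta_k\ge G_k$ whenever the row space of $A_k$ lies in that of $A_\ell$.

For each remaining $k$, the space $\ker A_k\cap\ker A_\ell$ is a proper subspace
of $\ker A_\ell$. Choose a vector in $\ker A_\ell$ outside these finitely many
subspaces, and add a large multiple of it to $X$. This leaves the distribution
of $A_\ell D$ unchanged and makes $\Delta_k\ge G_k$ for the remaining $k$.

At each $\beta$, the maximum risk over $\mathcal P$ therefore equals the maximum
risk over the larger class $\{\Delta_\ell\ge G_\ell\}$. Apply \eqref{eq:local}
to the family consisting of $A_\ell$ alone, and divide by
$V(1,\beta)=\{1+o(1)\}s^4/J(g)$. This gives
$\mathcal R_n(\hat\beta)\ge J(g)/(J_\ell+\eta)-o(1)$ for every $\eta>0$, which
is the claim.
\end{proof}

\end{document}
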